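# Exact design-based asymptotics for nonlinear regression adjustment with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives exact asymptotics for logistic and other convex regression adjustments in randomized experiments when the number of covariates is comparable to the sample size. Covariates and potential outcomes are fixed, and only the assignment is random. We assume a non-vanishing ridge penalty, a loss with three bounded derivatives, and an incoherence condition on the covariates alone. Under complete or independent randomization, the cross-fitted predictions of all but a vanishing fraction of units are asymptotically normal. Their unit-specific means and variances are given by the unique solution of a deterministic system of equations. For bounded outcomes and a smooth bounded link, this determines the asymptotic bias of the usual adjusted estimator. Under independent assignment, it also yields the limit distribution of the cross-fitted estimator and a conservative modification of the HC3 standard error.

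## 1. Introduction

In the finite population framework of Neyman (1923), inference from an experiment rests on the random assignment and on nothing else. For a fixed number $p$ of covariates, this is enough to justify regression adjustment. Lin (2013) treated least squares, and Freedman (2008), Guo and Basse (2023) and Cohen and Fogarty (2024) treated logistic and other nonlinear fits.

When $p$ grows with the sample size $n$, the usual approach is to expand the estimator around the population regression. Lei and Ding (2021) found the leading bias of least squares adjustment. Chiang, Matsushita and Otsu (2023), hereafter CMO, found a second-order variance term, and showed that cross-fitting gives asymptotic normality up to $p\approx n^{3/4}$. When $p$ is proportional to $n$, all terms of such an expansion have the same order. The fitted regression then stays random in the limit, and one needs its distribution.

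Superpopulation theory has exact answers in this regime, notably that of Sur and Candès (2019) for logistic regression. These answers rely on random covariates and an outcome model, which a design-based analysis is meant to avoid. We show that random assignment can take the place of both. We consider ridge-penalized fits with a convex loss having three bounded derivatives, on incoherent covariates, and obtain three results.

First, we give a system of equations for a mean, a variance and a leverage of each unit. It has exactly one solution, even without incoherence (Theorem 1).

Second, this solution describes the randomization distribution of the fitted and cross-fitted predictions, under complete or independent randomization (Theorem 2). This is the main result. The outcomes may depend on the covariates in any way.

Third, for bounded outcomes and a smooth bounded link, we obtain all-order counterparts of the formulas in CMO. These are the bias of the usual estimator (Corollary 1) and, under independent assignment, the normal limit of the cross-fitted estimator and a conservative variance estimator (Theorem 3 and Corollary 2).

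The assumptions cover penalized logistic regression and smooth robust regression. They exclude squared loss and unpenalized maximum likelihood. We give no convergence rates.

### 1.1. Relationship to the literature

The cross-fitted estimator goes back to Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). Song (2025) extends the least squares corrections to any fixed order, with $p=o(n)$. Lu, Yang and Wang (2025) reach $p\asymp n$ for a linear adjustment built on the full-sample Gram matrix, which makes the estimator quadratic in the assignment. A logistic fit has no such form. Alene, Van Lancker and Vansteelandt (2026) examine the practical problems of G-computation with many covariates.

Exact asymptotics for convex regression with random covariates are due to El Karoui et al. (2013), Donoho and Montanari (2016), Thrampoulidis, Abbasi and Hassibi (2018) and Sur and Candès (2019), among others. Wager et al. (2016) and Jiang et al. (2025) give results of this type for treatment effects. Dudeja, Sen and Lu (2024) allow nearly deterministic covariates in a linear model with a random signal.

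The closest antecedents are in statistical physics. Malzahn and Opper (2003) and Takahashi and Kabashima (2020) use the non-rigorous replica method to approximate resampling averages on a fixed data set. They obtain unit-specific equations of adaptive Thouless–Anderson–Palmer type. Our equations are of this kind, and the idea that such equations describe resampling is theirs. To our knowledge, uniqueness and asymptotic exactness for nonlinear fits on fixed data have not been proved before.

The proofs use Chatterjee's (2009) second-order Poincaré inequality. Lemma 3 is related to freeness over the diagonal (Au et al., 2021), and Lemma 4 is a version of approximate leave-one-out (Rad and Maleki, 2020). The repeated integration by parts behind Theorem 3 follows an idea in Nourdin and Nualart (2010).

## 2. Methodology

Unit $i=1,\dots,n$ has non-random potential outcomes $y_i(1),y_i(0)$ and covariates $z_i\in\mathbb R^p$, which form the rows of $Z$. We observe $Y_i=y_i(T_i)$ and wish to estimate $\tau=n^{-1}\sum_i\{y_i(1)-y_i(0)\}$.

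Fix $\pi_1\in(0,1)$ and let $\pi_0=1-\pi_1$. Under *complete randomization*, a uniformly chosen set of $\lfloor n\pi_1\rfloor$ units is treated. Under *independent assignment*, the $T_i$ are independent Bernoulli$(\pi_1)$ variables.

Given a loss $\ell$, write $\ell_{it}(x)=\ell(y_i(t),x)$. The fit in arm $t$ is
$$\hat\beta_t=\arg\min_\beta\sum_{i:T_i=t}\ell_{it}(z_i^\top\beta)+\frac{n\lambda}{2}\|\beta\|^2 .$$
Let $\hat\beta_t^{(i)}$ be the fit without unit $i$, and put $\hat f_i^t=z_i^\top\hat\beta_t$ and $\hat h_i^t=z_i^\top\hat\beta_t^{(i)}$. For a link $\gamma$, the adjusted estimator is
$$\hat\tau^{\rm adj}=\sum_{t=0,1}\frac{2t-1}{n}\sum_{i=1}^n\Big[\gamma(\hat f_i^t)+\frac{1\{T_i=t\}}{\pi_t}\{Y_i-\gamma(\hat f_i^t)\}\Big].$$
The cross-fitted estimator $\hat\tau^{\rm cf}$ uses $\hat h_i^t$ in place of $\hat f_i^t$. In logistic regression, $\ell(y,x)=\log(1+e^x)-yx$ and $\gamma(x)=1/(1+e^{-x})$.

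The covariates enter only through $K=ZZ^\top/(n\lambda)$. Write $[d]$ for the diagonal matrix with diagonal $d$, and $\circ$ for the entrywise product of matrices. Products, quotients and powers of vectors are entrywise. For $d\in[0,\infty)^n$, let $d^{(i)}$ be $d$ with its $i$-th entry set to zero, and define
$$R(d)=K(I+[d]K)^{-1},\qquad \chi_i(d)=R(d^{(i)})_{ii},$$
$$B(d)_{ij}=1\{i\ne j\}\,\{1+\chi_i(d)d_i\}\,R(d)_{ij}\,\{1+\chi_j(d)d_j\}.$$
In a ridge regression with weights $d$, $\chi_i(d)$ is the leave-one-out leverage of unit $i$, and $B(d)$ collects rescaled cross-leverages.

## 3. Asymptotic theory

### 3.1. Limit equations

We impose the following conditions, with $L$ independent of $n$.

**Assumption.**

**(i)** $\|K\|_{\rm op}\le L$, and $K_{ii}>0$ for all $i$.

**(ii)** Each $\ell_{it}$ is convex and has three continuous derivatives, all bounded by $L$.

**(iii)** For each fixed $k\ge0$,
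$$\sup_{x_1,\dots,x_k\in[-1,1]^n}\ \frac1n\sum_{i\ne j}\big(K[x_1]K\cdots[x_k]K\big)_{ij}^4\to0 .$$

**(iv)** $|y_i(t)|\le L$, and $\gamma,\gamma',\gamma''$ are bounded by $L$.

Assumption (i) allows $p\asymp n$ with fixed $\lambda$, so leverages need not vanish or be equal. Assumption (iii) says that, however the units are reweighted, only $o(n)$ pairs interact strongly. It does not involve the outcomes, and Section 4 verifies it for a broad class of covariates. Some such condition is needed: with indicators of pairs as covariates, $\hat h_i^t$ takes at most two values.

Fix an arm $t$ and suppress its index. Let $T\sim$ Bernoulli$(\pi_1)$ and $w=1\{T=t\}$. Given $\mu\in\mathbb R^n$ and $v,c\in[0,\infty)^n$, let $H_i\sim N(\mu_i,v_i)$ be independent of $T$. Define $F_i$, $U_i$ and $A_i$ by
$$F_i+c_iw\,\ell_i'(F_i)=H_i,\qquad U_i=w\,\ell_i'(F_i),\qquad A_i=\frac{w\,\ell_i''(F_i)}{1+c_iw\,\ell_i''(F_i)}.$$
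Here $H_i$ represents the cross-fitted prediction, $F_i$ the in-sample prediction and $U_i$ the score, and $A_i=\partial U_i/\partial H_i$. Put
$$a_i=\mathbb EA_i,\quad d_i=\frac{a_i}{1-c_ia_i},\quad \Phi_i=U_i-\mathbb EU_i-a_i(H_i-\mu_i),\quad s_i=(\mathbb E\Phi_i^2)^{1/2},$$
and $B=B(d)$. The equations for $(\mu,v,c)$ are
$$\mu=-(K-[c])\,\mathbb EU,\qquad c=\chi(d),\qquad v=(B\circ B)\,s^2. \tag{3.1}$$

To join the two arms, we use the same $T$ in both. We take $(H_i^1,H_i^0)$ jointly normal and independent of $T$, with a covariance $\nu_i$ satisfying $\nu_i^2\le v_i^1v_i^0$ and
$$\nu=(B^1\circ B^0)\,\mathbb E(\Phi^1\Phi^0). \tag{3.2}$$

**Theorem 1.** *Under Assumptions (i)–(ii), for every $n$, system (3.1) has a unique solution in each arm. Given these solutions, (3.2) has a unique solution.*

In the rest of this section, the quantities above are evaluated at these solutions.

### 3.2. Distribution of the predictions

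Let $\mathcal W_2$ denote the quadratic Wasserstein distance between the laws of two random vectors. Set
$$\hat O_i=(T_i,\hat h_i^1,\hat h_i^0,\hat f_i^1,\hat f_i^0),\qquad O_i=(T,H_i^1,H_i^0,F_i^1,F_i^0).$$

**Theorem 2.** *Suppose Assumptions (i)–(iii) hold, under complete randomization or independent assignment. Then:*

**(i)** $n^{-1}\sum_i\mathcal W_2^2(\hat O_i,O_i)\to0$.

**(ii)** *For any non-random 1-Lipschitz functions $\psi_i$, which may depend on $n$,*
$$\frac1n\sum_i\{\psi_i(\hat O_i)-\mathbb E\psi_i(O_i)\}\to0\quad\text{in }L^1 .$$

Part (i) gives the randomization distribution of each unit's own predictions, apart from $o(n)$ units. Since the theorem holds along every sequence of populations, it is uniform over the outcomes allowed by Assumption (ii).

Let $P_i^t$ be the value of $F_i^t$ when $w=1$, so that $P_i^t+c_i^t\ell_{it}'(P_i^t)=H_i^t$.

**Corollary 1.** *Under Assumptions (i)–(iv) and either design, $\hat\tau^{\rm cf}-\tau=o_p(1)$ and $\hat\tau^{\rm adj}-\tau=\mathcal B_n+o_p(1)$, where*
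$$\mathcal B_n=-\frac{\pi_0}{n}\sum_i\mathbb E\{\gamma(P_i^1)-\gamma(H_i^1)\}+\frac{\pi_1}{n}\sum_i\mathbb E\{\gamma(P_i^0)-\gamma(H_i^0)\}.$$

The bias need not vanish. In logistic regression with $y_i(1)=1$ and $y_i(0)=0$, every term contributes negatively. Also $c_i^t\ge K_{ii}/(1+L^2)$ and $\sum_i\mathbb E(H_i^t)^2=O(n)$. Hence $\limsup\mathcal B_n<0$ whenever $\liminf{\rm tr}(K)/n>0$.

### 3.3. The cross-fitted estimator

Let $\varepsilon_i^t=y_i(t)-\gamma(H_i^t)$. For arms $t$ and $r$, define
$$b_i^{tr}=\mathbb E\{\gamma'(H_i^t)\,\ell_{ir}'(P_i^r)\},\qquad k_i^{tr}={\rm Cov}(A_i^t,A_i^r),$$
$$W^{tr}=\{I-(B^t\circ B^r)[k^{tr}]\}^{-1}(B^t\circ B^r).$$
The inverse exists by Lemma 1. Put $\sigma_n^2=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\frac{\pi_1\pi_0}{n}\sum_i\mathbb E\Big(\frac{\varepsilon_i^1}{\pi_1}+\frac{\varepsilon_i^0}{\pi_0}\Big)^2,\qquad \Gamma_2=\frac{(\pi_1\pi_0)^2}{n}\sum_{t,r}\frac{(-1)^{t+r}}{\pi_t\pi_r}(b^{tr})^\top W^{tr}b^{rt}.$$

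**Theorem 3.** *Under Assumptions (i)–(iv) and independent assignment, $\hat\tau^{\rm cf}$ is unbiased and $n\,{\rm Var}(\hat\tau^{\rm cf})-\sigma_n^2\to0$. If $\liminf\sigma_n^2>0$, then*
$$\sqrt n(\hat\tau^{\rm cf}-\tau)/\sigma_n\overset{d}{\to}N(0,1).$$

The term $\Gamma_1$ is the design variance of the cross-fitted residuals. The term $\Gamma_2$ arises because each of two units helps to predict the other.

Least squares lies outside our assumptions, but a formal comparison is instructive. With hat matrix $\Pi$ and small leverages, $c_i^t$ and $B^t_{ij}$ are about $\Pi_{ii}/\pi_t$ and $\Pi_{ij}/\pi_t$. Then $\mathcal B_n$ reduces to the bias $B^{\rm adj}$ in Theorem 1 of CMO, and $\Gamma_2$ reduces to the last term of their $\sigma_W^2$. The inverse in $W^{tr}$ sums the higher-order versions of that term.

### 3.4. Variance estimation

Let $\hat u_i^t=1\{T_i=t\}\ell_{it}'(\hat f_i^t)$ and $\hat D_i^t=1\{T_i=t\}\ell_{it}''(\hat f_i^t)$. Both are observed. Define
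$$\hat G_{ij}=\sum_t\frac{2t-1}{\pi_t^2}\,\gamma'(\hat h_i^t)\,B(\hat D^t)_{ij}\,\hat u_j^t,$$
$$\hat\sigma^2=\sum_t\frac1{n\pi_t^2}\sum_{i:T_i=t}\{Y_i-\gamma(\hat h_i^t)\}^2+\frac{(\pi_1\pi_0)^2}{n}\sum_{i\ne j}\hat G_{ij}\hat G_{ji}.$$
The first term is of HC3 type, and the second estimates $\Gamma_2$. Computing $\hat\sigma^2$ does not require solving (3.1).

**Corollary 2.** *Under Assumptions (i)–(iv) and independent assignment,*
$$\hat\sigma^2=\sigma_n^2+\frac1n\sum_i\mathbb E(\varepsilon_i^1-\varepsilon_i^0)^2+o_p(1).$$
*If $\liminf\sigma_n^2>0$, Wald intervals based on $\hat\tau^{\rm cf}$ and $\hat\sigma^2/n$ have at least nominal asymptotic coverage.*

## 4. Covariates drawn from a population

Assumption (iii) holds for typical realizations of independent covariate vectors. Their coordinates may be discrete or dependent, and the vectors need not be identically distributed.

**Proposition 1.** *Let $\lambda>0$ be fixed and let $z_1,\dots,z_n$ be independent. Suppose $\sup_{i,\|x\|=1}\mathbb E|x^\top z_i|^{2+\eta}=O(1)$ for some $\eta>0$, and $\|K\|_{\rm op}\le L$ with probability tending to one. Then each supremum in Assumption (iii) tends to zero in probability.*

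The norm condition holds, for example, for uniformly sub-Gaussian $z_i$ with $p=O(n)$. The potential outcomes may be chosen after the covariates are drawn.

## Appendix A. Mathematical appendix

**Notation.** $C$ denotes a constant independent of $n$. A vector is *bounded* if its entries are at most $C$ in absolute value, and a matrix is *bounded* if its operator norm is at most $C$. We write $x\approx y$ if $\mathbb E\|x-y\|^2=o(n)$, in the Euclidean or Frobenius norm. The diagonal of $M$ is ${\rm dg}\,M$, and $e_i$ is a coordinate vector. Arm indices are dropped when possible.

We use three sets of facts. First, for $d,d^\circ\in[0,L]^n$ we have $K/(1+L^2)\preceq R(d)\preceq K$, so $0<\chi_i(d)\le L$. The resolvent and Sherman–Morrison identities give
$$R(d)-R(d^\circ)=-R(d)[d-d^\circ]R(d^\circ),\qquad R(d^{(i)})e_i=\{1+\chi_i(d)d_i\}R(d)e_i. \tag{A.1}$$
Thus $R(d)_{ii}=\chi_i/(1+\chi_id_i)$, and $\partial\chi_i/\partial d_l=-R(d^{(i)})_{il}^2$ for $l\ne i$. Entrywise products of bounded matrices are bounded. So $\chi$, $R$ and $B$ are $C$-Lipschitz in $d$, in the norms above. Since $(M\circ M^\circ)x={\rm dg}(M[x]M^{\circ\top})$, this expression respects $\approx$ when its arguments are bounded.

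Second, let $u(\cdot)$ act coordinatewise through nondecreasing functions. Then
$$f=-Ku(f),\quad \tilde f=-K\{u(\tilde f)+e\}\quad\Longrightarrow\quad\|\tilde f-f\|\le L\|e\|. \tag{A.2}$$
Indeed, with $x=u(\tilde f)-u(f)+e$, we have $\|\tilde f-f\|^2\le Lx^\top Kx\le-Le^\top(\tilde f-f)$. The fit with weights $w\in[0,1]^n$ solves $f=-Ku$, where $u_i=w_i\ell_i'(f_i)$. By (A.2) it is $L^2$-Lipschitz in $w$.

Third, uniformly in $d,d^\circ\in[0,L]^n$ and bounded $x$,
$$\sum_{i\ne j}\big\{R(d)_{ij}^4+(R(d)[x]R(d^\circ))_{ij}^4\big\}=o(n). \tag{A.3}$$
To see this, write $R(d)=K^{1/2}(I+K^{1/2}[d]K^{1/2})^{-1}K^{1/2}$ and approximate the inverse by a fixed polynomial. Assumption (iii) handles the polynomial. An error of operator norm $\epsilon$ contributes at most $Cn\epsilon^4$.

### A.1. Proof of Theorem 1

Let $D_i=w\ell_i''(F_i)$. Then $d_i$ is the mean of $D_i$ weighted by $1/(1+c_iD_i)$, so $d_i\in[0,L]$. By Stein's lemma, $\Phi_i$ is the residual from projecting $U_i$ on $(1,H_i)$, so $s_i\le L$. The right sides of (3.1) are therefore continuous in $(\mu,v,c)$ and take values in a fixed compact box. Brouwer's theorem gives a solution, and Lemma 2 gives uniqueness. The solution has $v$ bounded and $\|\mu\|^2\le Cn$.

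Regard $\Theta_i=\mathbb E\Phi_i^1\Phi_i^0$ as a function of $\nu_i$. By the Cauchy–Schwarz inequality and (3.1), the right side of (3.2) maps the box $\{\nu:\nu_i^2\le v_i^1v_i^0\}$ into itself. So a solution exists. Gaussian integration by parts gives $\Theta_i'={\rm Cov}(A_i^1,A_i^0)$, and hence
$$|\Theta_i(\nu_i)-\Theta_i(\tilde\nu_i)|\le{\rm sd}(A_i^1)\,{\rm sd}(A_i^0)\,|\nu_i-\tilde\nu_i|. \tag{A.4}$$
Uniqueness follows from Lemma 1. ∎

### A.2. Proof of Theorem 2 and Corollary 1

*Smoothing the assignment.* Let $g\sim N(0,I_n)$, and let $q_0$ be the normal $\pi_1$-quantile. Realize independent assignment as $T_i=1\{g_i\le q_0\}$. Realize complete randomization by treating the units with the smallest $g_i$. The two assignments differ in $O(\sqrt n)$ coordinates on average.

For $\delta>0$, choose a smooth $\omega:\mathbb R\to[0,1]$ that equals $1\{\cdot\le q_0\}$ outside an interval of length $\delta$. Lemma 3 holds for each $\delta$. Its conclusions therefore hold along some sequence $\delta_n\to0$, which we now use. No constant in this subsection depends on $\delta$.

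*Identifying the parameters.* Give the solution of Theorem 1 a star, and keep unstarred symbols for the objects of Lemma 3. Since $h=-(K-[c])u$, we have $\|\mu\|^2+\sum_iv_i\le Cn$. Lemmas 3(b) and 2 give, in each arm,
$$\mu\approx\mu^*,\quad\sqrt v\approx\sqrt{v^*},\quad c\approx c^*,\quad U\approx U^*,\quad A\approx A^* .$$
Hence also $\Phi\approx\Phi^*$ and $B\approx B^*$.

Let $\tilde\nu_i$ be $\sqrt{v_i^{1*}v_i^{0*}}$ times the correlation of $(H_i^1,H_i^0)$, taken as zero if undefined. Then $\|\tilde\nu-\nu\|_1=o(n)$. So $\tilde\nu$ satisfies the starred equation (3.2) up to a bounded error of $\ell^1$ norm $o(n)$. Such an error is $\approx0$. Lemma 1 and (A.4) give $\tilde\nu\approx\nu^*$.

The prediction $f_i$ solves $f_i+c_iw_i\ell_i'(f_i)=h_i$, so it is $C$-Lipschitz in $(w_i,h_i,c_i)$. Lemma 3(a) now yields both parts of the theorem with $(w_i^1,h_i^1,h_i^0,f_i^1,f_i^0)$ in place of $\hat O_i$.

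*Removing the smoothing.* Under either design, $(T_i)_i\approx w^1$. By (A.2), $\hat f\approx f$, $\hat u\approx u$ and $\hat D\approx D$. Hence $\chi(\hat D)\approx c$. The diagonal entries in Lemma 4 give
$$\hat h\approx\hat f+\chi(\hat D)\hat u\approx h .$$
This proves Theorem 2. Corollary 1 follows from part (ii), because $T$ is independent of $(H_i^1,H_i^0)$. ∎

We record one more consequence, dropping the stars. Let $\hat p_i$ and $\hat q_i$ be bounded $C$-Lipschitz functions of $(T_i,\hat h_i^1,\hat h_i^0)$. Let $\bar p_i$ and $\bar q_i$ be the means of the same functions of $(T,H_i^1,H_i^0)$. Then
$$\frac1n\hat p^\top\{B(\hat D^t)\circ B(\hat D^r)\}\hat q-\frac1n\bar p^\top W^{tr}\bar q\to0\quad\text{in }L^1. \tag{A.5}$$
By the last step, it suffices to prove this for the smoothed assignment. The vector $y$ of Lemma 3(c) is bounded and satisfies $y\approx\mathbb Ey\approx(B^t\circ B^r)(\bar q+k^{tr}\mathbb Ey)$. Lemma 1 gives $\mathbb Ey\approx W^{tr}\bar q$. Now apply the law of large numbers just proved to $n^{-1}\sum_ip_i\mathbb Ey_i$.

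### A.3. Proof of Theorem 3

Let $\xi_i=T_i-\pi_1$ and $\varpi=\pi_1\pi_0$. Let $\nabla_j$ denote the value at $T_j=1$ minus the value at $T_j=0$. Then $\mathbb E(\xi_jX)=\varpi\,\mathbb E\nabla_jX$ for any $X$. If each $x_i$ is free of $T_i$, and $(\nabla x)_{ij}=\nabla_jx_i$, it follows that
$$\mathbb E\,\xi^\top x=0,\qquad\mathbb E(\xi^\top x)^2=\varpi\,\mathbb E\|x\|^2+\varpi^2\,\mathbb E\,{\rm tr}\{(\nabla x)^2\}. \tag{A.6}$$
Take the bounded vector $x_i=\sum_t\{y_i(t)-\gamma(\hat h_i^t)\}/\pi_t$, and put $\Xi=\nabla x$. Then
$$\mathcal S:=\sqrt n(\hat\tau^{\rm cf}-\tau)=\xi^\top x/\sqrt n .$$

*Step 1: approximating $\Xi$.* In each arm, let $\tilde h=\hat f+c\hat u$, so that $\tilde h\approx\hat h$. Let $\tilde V_j=\ell_j'(\tilde P_j)$, where $\tilde P_j+c_j\ell_j'(\tilde P_j)=\tilde h_j$. We claim that
$$\Xi\approx\tilde\Xi:=\sum_t\frac{2t-1}{\pi_t}[\gamma'(\tilde h^t)]\,B(\hat D^t)\,[\tilde V^t]. \tag{A.7}$$

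Fix an arm, with indicators $w_i$. Let $M_{ij}$ be the change in $\gamma(\hat h_i)$ when $w_j$ goes from 0 to 1. Let
$$\tilde M_{ij}=-1\{i\ne j\}\,\gamma'(\hat h_i)\,R(\hat D^{(i)})_{ij}\,(1+c_j\hat D_j)\tilde V_j .$$
By (A.1) and $\chi(\hat D)\approx c$, it suffices to show that $M\approx\tilde M$.

Use $\Delta$ and $V$ from Lemma 4. Its diagonal entries give $V\approx\tilde V$. If $w_i=0$ and $j\neq i$, then $\hat h_i=\hat f_i$ for both values of $w_j$, so $M_{ij}=\gamma'(\hat h_i)\Delta_{ij}+O(\Delta_{ij}^2)$. Lemma 4 therefore gives
$$\mathbb E\sum_i(1-w_i)\|M_{i\cdot}-\tilde M_{i\cdot}\|^2=o(n).$$

Now flip $w_i$. This leaves $M_{i\cdot}$ and $\hat h_i$ unchanged. For $l\ne i$, it changes $\hat D_l$ and $\tilde V_l$ by at most $C|\Delta_{li}|$. By (A.1), the squared change in $\tilde M_{i\cdot}$ is at most $C\sum_{l\ne i}R(\hat D)_{il}^2\Delta_{li}^2$. These bounds sum to $o(n)$. A flip changes the probability of an assignment by a bounded factor, so the rows with $w_i=1$ also contribute $o(n)$. This proves (A.7).

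Theorem 2(ii), (A.5) and (A.7) imply
$$\frac{\varpi}{n}\|x\|^2+\frac{\varpi^2}{n}{\rm tr}(\Xi^2)-\sigma_n^2\to0\quad\text{in }L^1. \tag{A.8}$$
With (A.6), this proves the claims about the mean and the variance.

*Step 2: averaging over nearby assignments.* For $\alpha\in(0,1)$, let $\mathcal P$ be the operator that keeps each $T_i$ with probability $\alpha$, redraws it otherwise, and averages. Put
$$x^\alpha=\mathcal Px,\qquad\Xi^\alpha=\nabla x^\alpha=\alpha\mathcal P\Xi,\qquad\mathcal S^\alpha=\xi^\top x^\alpha/\sqrt n=\alpha^{-1}\mathcal P\mathcal S .$$
The operator $\mathcal P$ multiplies the $k$-th Hoeffding component by $\alpha^k$. Hence
$$\mathbb E\|\nabla\mathcal S^\alpha\|^2\le\varpi^{-1}\sup_k(k\alpha^{2k-2})\,\mathbb E\mathcal S^2\le C_\alpha .$$
By (A.2), $\tilde h$ and $\tilde\Xi$ are $C$-Lipschitz in the assignment. So (A.6) and (A.7) give
$$n^{-1}\mathbb E\big(\|x-x^\alpha\|^2+\|\Xi-\Xi^\alpha\|^2\big)+\mathbb E(\mathcal S-\mathcal S^\alpha)^2\le C(1-\alpha)+o(1). \tag{A.9}$$

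*Step 3: Stein's equation.* Let $\psi,\psi',\psi''$ be bounded. We have
$$\nabla_i\psi(\mathcal S^\alpha)=\psi'(\mathcal S^\alpha)\nabla_i\mathcal S^\alpha+O\{(\nabla_i\mathcal S^\alpha)^2\},\qquad\sqrt n\,\nabla_i\mathcal S^\alpha=x_i^\alpha+\sum_j\xi_j\Xi_{ji}^\alpha .$$
Integrate by parts in $\xi_i$ and then in $\xi_j$, noting that $\Xi^\alpha_{ji}$ is free of $T_j$. This gives
$$\mathbb E\,\mathcal S\psi(\mathcal S^\alpha)=\mathbb E\,\psi'(\mathcal S^\alpha)\Big\{\frac\varpi nx^\top x^\alpha+\frac{\varpi^2}n{\rm tr}(\Xi^\alpha\Xi)\Big\}+\frac{\varpi^2}n\sum_j\mathbb E\,\rho_j\nabla_j\psi'(\mathcal S^\alpha)+o(1),$$
where $\rho_j=\sum_i\Xi_{ji}^\alpha\{x_i+(1-2T_j)\Xi_{ij}\}$.

By (A.7), $\Xi^\alpha$ is a bounded matrix plus a matrix that is $\approx0$. The first part contributes $O(n)$ to $\mathbb E\|\rho\|^2$. The second contributes $o(n^2)$, because the terms in braces in $\rho_j$ are bounded. Since $\mathbb E\|\nabla\mathcal S^\alpha\|^2\le C_\alpha$, the term containing $\rho$ is $o(1)$.

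Apply (A.8) and (A.9), let $n\to\infty$, and then let $\alpha\to1$. We obtain
$$\mathbb E\,\mathcal S\psi(\mathcal S)-\sigma_n^2\,\mathbb E\psi'(\mathcal S)\to0 .$$
Take $\psi$ to be a complex exponential. Along any subsequence with $\sigma_n^2\to\sigma^2$, every weak limit of $\mathcal S$ then has the characteristic function of $N(0,\sigma^2)$. ∎

### A.4. Proof of Corollary 2

By Theorem 2(ii), the first term of $\hat\sigma^2$ equals
$$\frac1n\sum_{i,t}\frac{\mathbb E(\varepsilon_i^t)^2}{\pi_t}+o_p(1)=\Gamma_1+\frac1n\sum_i\mathbb E(\varepsilon_i^1-\varepsilon_i^0)^2+o_p(1).$$
For the second term, apply (A.5) with $\hat p\approx\gamma'(\hat h^t)\hat u^r$ and $\hat q\approx\gamma'(\hat h^r)\hat u^t$. Here $\bar p=\pi_rb^{tr}$ and $\bar q=\pi_tb^{rt}$, so this term is $\Gamma_2+o_p(1)$. The coverage statement follows from Theorem 3. ∎

### A.5. Proof of Proposition 1

Work on the event $\|K\|_{\rm op}\le L$, and let $\Omega=K[x_1]K\cdots[x_k]K$. Since $\Omega$ is bounded, it suffices to prove the following for each $\epsilon>0$: uniformly in the $x_m$, only $o_p(n)$ off-diagonal entries exceed $\epsilon$ in absolute value. We use induction on $k$. For $k=0$ the argument needs no induction hypothesis.

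Suppose there are at least $\epsilon'n$ such entries, for a fixed $\epsilon'>0$. Each row and column contains at most $C/\epsilon^2$ of them. So they include $c_1n$ disjoint pairs $(i,j(i))$, for a constant $c_1>0$.

Form a set $\mathcal A$ by including each left endpoint $i$ independently with probability $\alpha$. Let $\Omega^{\mathcal A}$ be the product with every $x_m$ set to zero on $\mathcal A$. Telescoping gives
$$|\Omega_{ij}-\Omega_{ij}^{\mathcal A}|^2\le C\sum_{m=1}^k\sum_{l\in\mathcal A}(\Omega_m)_{lj}^2,\qquad\Omega_m=K[x_{m+1}]K\cdots[x_k]K,$$
with $\Omega_k=K$. By induction, all but $o_p(n)$ of the pairs satisfy $(\Omega_m)_{i,j(i)}^2\le\alpha$ for every $m$. For such a pair, the bound has mean at most $C\alpha$ given $i\in\mathcal A$.

Choose $\alpha$ small. By Markov's inequality and averaging, some $\mathcal A$ contains $c_2n$ indices $i$ with $\max_{j\notin\mathcal A}|\Omega_{ij}^{\mathcal A}|>\epsilon/2$, where $c_2>0$. After rounding the $x_m$ to a fixed finite grid, this remains true with $\epsilon/4$.

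There are at most $C^n$ choices of $\mathcal A$, of these indices, and of the rounded vectors. Fix one choice. For $j\notin\mathcal A$, we can write $\Omega_{ij}^{\mathcal A}=z_i^\top a_j/\sqrt n$. Here $a_j$ depends only on the rows outside $\mathcal A$, and $\|a_j\|\le C$ on our event. Given those rows, the events for different $i\in\mathcal A$ are independent. Each has probability at most $Cn\cdot n^{-1-\eta/2}$. The union bound is $C^n(Cn^{-\eta/2})^{c_2n}\to0$. ∎

### A.6. Auxiliary lemmas

Call $(d,\kappa)\in[0,L]^n\times[0,L]^n$ *admissible* if, for all $i$,
$$\chi_i(d)\kappa_i^2\le\frac{d_i+1/(2L)}{\{1+\chi_i(d)d_i\}^2}.$$
For the variables of Section 3.1, with any random weight $w\in[0,1]$, we have $c_iA_i\le1$. Therefore
$$c_i{\rm Var}(A_i)\le a_i(1-c_ia_i)=d_i/(1+c_id_i)^2 .$$
So $\kappa_i={\rm sd}(A_i)$ satisfies the $i$-th inequality whenever $|c_i-\chi_i(d)|\le\epsilon_0$, for a constant $\epsilon_0>0$ depending only on $L$.

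**Lemma 1.** *Suppose Assumption (i) holds, and let $(d,\kappa)$ and $(d^\circ,\kappa^\circ)$ be admissible. If, entrywise,*
$$|x|\le|B(d)\circ B(d^\circ)|\,(\kappa\kappa^\circ|x|)+|e|,$$
*then $\|x\|\le C\|e\|$.*

*Proof.* With $R=R(d)$, we have $R\succeq R([d]+I/L)R$. For invertible $K$ this follows from $R^{-1}=K^{-1}+[d]$, and in general by continuity. Its diagonal entries give
$$\sum_jB(d)_{ij}^2\,\frac{d_j+1/L}{(1+\chi_jd_j)^2}\le\chi_i .$$
Hence $\sum_jB(d)_{ij}^2\kappa_j^2\chi_j\le\theta\chi_i$, where $\theta=(2L^2+1)/(2L^2+2)<1$. Since $\chi$ is positive, $\{B(d)\circ B(d)\}[\kappa^2]$ has spectral radius at most $\theta$. So the symmetric matrix $[\kappa]\{B(d)\circ B(d)\}[\kappa]$ has norm at most $\theta$. The same holds for $(d^\circ,\kappa^\circ)$.

Let $M=|B(d)\circ B(d^\circ)|$ and $z=\sqrt{\kappa\kappa^\circ}$. The Cauchy–Schwarz inequality gives $\|[z]M[z]\|_{\rm op}\le\theta$. Thus $\|zx\|\le\theta\|zx\|+L\|e\|$. The symmetric matrix $M$ has bounded row sums, so $\|x\|\le C\|zx\|+\|e\|\le C\|e\|$. ∎

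**Lemma 2.** *Suppose Assumptions (i)–(ii) hold. Let $(\mu^*,v^*,c^*)$ solve (3.1) with weight $w^*$. Let $(\mu,v,c)$ satisfy (3.1) up to $\approx$, with a weight $w\in[0,1]$ such that $\mathbb E(w-w^*)^2\to0$. Assume $c\in[0,L]^n$ and $\|\mu\|^2+\sum_iv_i\le Cn$. Write $H_i=\mu_i+\sqrt{v_i}\,\zeta$, and likewise $H_i^*$, with one standard normal $\zeta$ independent of $(w,w^*)$.*

*Then each of $\mu,\sqrt v,c,U,A$ is $\approx$ its starred version. If $w=w^*$ and both solutions are exact, they coincide.*

*Proof.* Let $\bar N=1-ca=1/(1+cd)$, $\rho=\bar N\sqrt v$, $m=\mathbb EF$ and $\bar u=\mathbb EU$. We have the orthogonal decompositions
$$F=m+\rho\zeta-c\Phi,\qquad U=\bar u+d\rho\,\zeta+\Phi .$$
In this proof, $\Delta$ denotes an unstarred quantity minus its starred version. Put $\eta_i=s_is_i^*-\mathbb E\Phi_i\Phi_i^*\ge0$. Entrywise,
$$\begin{aligned}\mathbb E(\Delta F\,\Delta U)&=\Delta m\,\Delta\bar u+\Delta\rho\,\Delta(d\rho)-\Delta(cs)\,\Delta s-(c+c^*)\eta,\\ \mathbb E(\Delta F)^2&=(\Delta m)^2+(\Delta\rho)^2+\{\Delta(cs)\}^2+2cc^*\eta .\end{aligned}\tag{A.10}$$

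Define the matrices $X=R(d)[s/\bar N]$ and $Y=[d]X-[s/\bar N]$, which satisfy $X=-KY$. The three equations in (3.1) give, in turn:

- $m\approx-K\bar u$;
- ${\rm dg}\,X\approx cs$ and ${\rm dg}\,Y\approx-s$;
- the norms of the rows of $X$, with diagonal entries removed, form a vector that is $\approx\rho$.

Off the diagonal, row $i$ of $Y$ is $d_i\ge0$ times row $i$ of $X$. Applying the Cauchy–Schwarz inequality to the off-diagonal parts of $X_{i\cdot}$ and $X_{i\cdot}^*$ gives
$$\begin{aligned}{\rm tr}(\Delta X^\top\Delta Y)&\ge\sum_i\{\Delta\rho\,\Delta(d\rho)-\Delta(cs)\,\Delta s\}_i-o(n),\\ \|\Delta X\|^2&\ge\|\Delta\rho\|^2+\|\Delta(cs)\|^2-o(n).\end{aligned}$$
Since $K^2\preceq LK$, we also have
$$\Delta m^\top\Delta\bar u+{\rm tr}(\Delta X^\top\Delta Y)\le-L^{-1}(\|\Delta m\|^2+\|\Delta X\|^2)+o(n).$$
Combine these three inequalities with (A.10) and $2cc^*\le L(c+c^*)$. The result is
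$$\mathbb E\,\Delta F^\top\Delta U\le-L^{-1}\mathbb E\|\Delta F\|^2+o(n).$$
Convexity of the loss gives $\Delta F_i\Delta U_i\ge-L|w-w^*|\,|\Delta F_i|$. So the left side is at least $-o(n)$, and $F\approx F^*$. It follows that $U\approx U^*$ and $w\ell''(F)\approx w^*\ell''(F^*)$.

It remains to identify $c$. The last relation gives $\Delta A\approx-AA^*\Delta c$. Therefore
$$\bar N\bar N^*\Delta d=\Delta a+aa^*\Delta c\approx-{\rm Cov}(A,A^*)\,\Delta c,$$
with entrywise covariance. The diagonal of the resolvent identity in (A.1) can be rearranged as
$$\chi(d)-\chi(d^*)=-(B\circ B^*)\,\frac{\Delta d}{\{1+\chi(d)d\}\{1+\chi(d^*)d^*\}} .$$
Hence $\Delta c\approx(B\circ B^*)\{{\rm Cov}(A,A^*)\Delta c\}$.

Only $o(n)$ indices have $|c_i-\chi_i(d)|>\epsilon_0$. Move their terms into the error and set $\kappa_i=0$ there. Elsewhere set $\kappa_i={\rm sd}(A_i)$. Lemma 1 gives $c\approx c^*$, and so $A\approx A^*$. Finally, $H=F+cU\approx H^*$ gives the claims for $\mu$ and $\sqrt v$. For exact solutions with $w=w^*$, every error term above is zero. ∎

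For the next lemma, fix a smooth $\omega:\mathbb R\to[0,1]$ with bounded derivatives, and let $g\sim N(0,I_n)$. Put $w_i^1=\omega(g_i)$ and $w_i^0=1-w_i^1$. In each arm, let $f$ be the fit with these weights, and define
$$u_i=w_i\ell_i'(f_i),\qquad D_i=w_i\ell_i''(f_i),\qquad c=\mathbb E\chi(D),\qquad h=f+cu .$$
Let $\mu_i=\mathbb Eh_i$, $v_i={\rm Var}(h_i)$ and $\nu_i={\rm Cov}(h_i^1,h_i^0)$. Build the variables of Section 3 from these parameters, using the weights $\omega(g_0)$ and $1-\omega(g_0)$ for an independent standard normal $g_0$.

**Lemma 3.** *Under Assumptions (i)–(iii), the following hold, uniformly over test functions with given bounds and Lipschitz constants.*

**(a)** *$\chi(D)\approx c$, and*
$$\frac1n\sum_i\mathcal W_2^2\{(w_i^1,h_i^1,h_i^0),(\omega(g_0),H_i^1,H_i^0)\}\to0 .$$
*For Lipschitz $\psi_i$, the variance of $n^{-1}\sum_i\psi_i(w_i^1,h_i^1,h_i^0)$ tends to zero.*

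**(b)** *Equations (3.1) and (3.2) hold up to $\approx$.*

**(c)** *Let $q_i$ be a bounded Lipschitz function of $(w_i^1,h_i^1,h_i^0)$, and let $y=\{B(D^t)\circ B(D^r)\}q$. Then*
$$y\approx\mathbb Ey\approx(B^t\circ B^r)(\mathbb Eq+k^{tr}\mathbb Ey).$$

*Proof.* Here constants may depend on $\omega$, and $\nabla$ is the Jacobian in $g$. Call a bounded random matrix $M$ *flat* if $\mathbb E\sum_{i,j}M_{ij}^4=o(n)$. Call a bounded random vector *regular* if it is a $C$-Lipschitz function of the underlying standard Gaussian vector. We use two rules.

**(F)** If $M$ is flat and $M^\circ$ is bounded, then $M\circ M^\circ\approx0$. This follows from the Cauchy–Schwarz inequality.

**(P)** If a vector $Y$ is a smooth function of finitely many regular vectors, and its Jacobian in each of them is $\approx0$, then $Y\approx\mathbb EY$. This follows from the chain rule and the Gaussian Poincaré inequality.

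*Step 1: identities.* Let $R=R(D)$ and $S_i=(\partial w_i/\partial g_i)\ell_i'(f_i)$. Differentiating $f=-Ku$ gives $\nabla f=-R[S]$. So $D$ and $S$ are regular, and $h$ is $C$-Lipschitz in $g$. The Poincaré inequality gives the variance claim in (a). By (A.3), (F) and (P), $\chi(D)\approx c$.

Put $N=1/(1+cD)$. In the rest of the proof, let $a=\mathbb E(DN)$, $\bar N=\mathbb EN=1-ca$ and $d=a/\bar N$. Step 2 shows that these $a$ and $d$ agree with those of Section 3.1 up to $\approx$. Define
$$X=DN-a,\qquad Q=[N]^{-1}R-[c],\qquad J=[N]-[X]Q,$$
$$\tilde B=([\bar N]^{-1}R(d)-[c])[\bar N]^{-1},\qquad\phi=u-\mathbb Eu-a(h-\mu).$$
The matrix $Q$ is flat, by (A.3) and $Q_{ii}=\{\chi_i(D)-c_i\}/\{1+\chi_i(D)D_i\}$.

From $R=[N]([c]+Q)$ and $(D-d)N=X/\bar N$, we get $J=[\bar N](I-[D-d]R)$. Then (A.1) gives $R=R(d)[\bar N]^{-1}J$. Also $f=-R(d)(u-df)$ and $u-df=(u-ah)/\bar N$. Substitution and differentiation now yield
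$$Q=\tilde BJ,\qquad h-\mu=-\tilde B\phi,\qquad\nabla h=-Q[S],\qquad\nabla\phi=J[S], \tag{A.11}$$
$$\partial Q/\partial D_l=-Qe_le_l^\top R,\qquad\partial J/\partial D_l=-Je_le_l^\top R. \tag{A.12}$$

*Step 2: normality.* Let dots denote derivatives in $g$ along a unit vector. By (A.11) and (A.12), the derivative of $\nabla h$ is $Q([\dot D]R[S]-[\dot S])$, where $\|\dot D\|+\|\dot S\|\le C$. Hence
$$\|\nabla^2h_i\|_{\rm op}\le C\max_l|Q_{il}| .$$
Moreover, ${\rm Cov}(h_i,g_i)=-\mathbb E\,Q_{ii}S_i$.

Chatterjee (2009, Theorem 2.2) proves the following. Let $V$ be a $C^2$ function of $g$ with finite fourth moment. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E\|\nabla V\|^4)^{1/4}(\mathbb E\|\nabla^2V\|_{\rm op}^4)^{1/4}/{\rm Var}(V).$$

Apply this to linear combinations of $h_i^1-\mu_i^1$, $h_i^0-\mu_i^0$ and $g_i$. A combination whose variance tends to zero needs no argument. By flatness, $\mathbb E\max_lQ_{il}^4\to0$ in both arms, uniformly outside a set of $o(n)$ indices. Along the remaining indices, every weak limit of this triple is therefore normal, with the last coordinate independent of the first two.

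The triples are centered $C$-Lipschitz functions of $g$, so their fourth moments are bounded. Weak convergence thus implies $\mathcal W_2$ convergence, and the exceptional indices contribute $o(1)$. This proves (a). It also shows that means and covariances of Lipschitz functions of $(w_i^1,h_i^1,h_i^0)$, such as $u_i$ and $D_iN_i$, agree with their counterparts in Section 3 up to $\approx$.

*Step 3: the equation for $c$.* Let $M=\mathbb E([X]Q)^\top$, which is bounded. By (A.12),
$$\partial(QM)_{ii}/\partial D_l=-Q_{il}(RM)_{li}.$$
So ${\rm dg}(QM)\approx\mathbb E\,{\rm dg}(QM)$, by (F) and (P). Since $X$ is bounded and centered,
$$\|M\|^2=\mathbb E\,X^\top{\rm dg}(QM)=o(n).$$
Thus $\mathbb EJ\approx[\bar N]$, and $\mathbb EQ\approx\tilde B[\bar N]$ by (A.11). As ${\rm dg}\,Q\approx0$, we obtain ${\rm dg}\,\tilde B\approx0$. This means $\chi(d)\approx c$, and hence $\tilde B\approx B(d)$.

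*Step 4: decorrelation.* Let $g^\circ=\theta g+\sqrt{1-\theta^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$ and $\theta\in[0,1]$. A superscript $\circ$ refers to either arm, evaluated at $g^\circ$. Let $\Lambda$ be a regular function of $(g,\tilde g)$. We claim that, uniformly in $\theta$,
$$\text{the off-diagonal part of }\ \mathbb E(J[\Lambda]J^{\circ\top})\ \text{ is }\approx0. \tag{A.13}$$
Let $M^\top$ be this off-diagonal part, and put $V=J^{\circ\top}M$. Both matrices are bounded.

We first show that ${\rm dg}\,V\approx0$. Let $Y_i=V_{ii}/N_i^\circ$. By (A.12), $\partial Y_i/\partial D_l^\circ=-Q_{il}^\circ V_{li}$, so $Y\approx\mathbb EY$. By Step 3,
$$\bar N^\circ\,\mathbb EY\approx\mathbb E\,{\rm dg}\,V\approx{\rm dg}([\bar N^\circ]M)=0 .$$
The entries of $\bar N^\circ$ are at least $1/(1+L^2)$. Hence $Y\approx0$ and ${\rm dg}\,V\approx0$.

Next, the derivatives of $(Q[\Lambda]V)_{ii}$ in $D_l$, $\Lambda_l$ and $D_l^\circ$ are, respectively,
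$$-Q_{il}(R[\Lambda]V)_{li},\qquad Q_{il}V_{li},\qquad-(Q[\Lambda]R^\circ)_{il}V_{li}.$$
The first two arrays are $\approx0$ by (F). For the third, use (A.3) and (F) when $l\ne i$, and ${\rm dg}\,V\approx0$ when $l=i$. So ${\rm dg}(Q[\Lambda]V)$ is $\approx$ its mean, by (P). Since $X$ is centered,
$$\|M\|^2=\mathbb E\,{\rm tr}(J[\Lambda]V)=\mathbb E\,(N\Lambda)^\top{\rm dg}\,V-\mathbb E\,X^\top{\rm dg}(Q[\Lambda]V)=o(n).$$
This proves (A.13).

*Step 5: proof of (b).* The identity $h=-(K-[c])u$ gives the equation for $\mu$, and Step 3 gives the one for $c$. The Gaussian covariance identity states that
$${\rm Cov}(\phi^t,\phi^r)=\int_0^1\mathbb E\{\nabla\phi^t(g)\,\nabla\phi^r(g^\circ)^\top\}\,d\theta .$$
By (A.11), and (A.13) with $\Lambda=SS^\circ$, this matrix is $\approx$ its diagonal part. Since $h-\mu=-\tilde B\phi$,
$${\rm dg}\,{\rm Cov}(h^t,h^r)\approx(B^t\circ B^r)\,\mathbb E(\phi^t\phi^r).$$
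By Step 2, $\mathbb E(\phi^t\phi^r)\approx\mathbb E(\Phi^t\Phi^r)$. This gives the equations for $v$ and $\nu$.

*Step 6: proof of (c).* Let $\Lambda=q/(N^tN^r)$. Since $B(D)\approx Q[N]^{-1}$, we have $y\approx{\rm dg}(Q^t[\Lambda]Q^{r\top})$. By (A.12), each derivative of the $i$-th entry in an $l$-th coordinate contains a factor $Q_{il}^t$ or $Q_{il}^r$. So $y\approx\mathbb Ey$, by (F) and (P). Then (A.11) and (A.13) with $\theta=1$ give
$$\mathbb Ey\approx(B^t\circ B^r)\,{\rm dg}\,\mathbb E(J^t[\Lambda]J^{r\top}).$$
Expand $J=[N]-[X]Q$ and use ${\rm dg}\,Q\approx0$. The last diagonal is then $\approx\mathbb E(q+X^tX^ry)\approx\mathbb Eq+k^{tr}\mathbb Ey$. ∎

**Lemma 4.** *Suppose Assumptions (i)–(iii) hold. For $w\in\{0,1\}^n$, let $f$ be the fit and $D_i=w_i\ell_i''(f_i)$. Let $f^{+j}$ and $f^{-j}$ be the fits with $w_j$ set to 1 and to 0. Put $\Delta_{ij}=f_i^{+j}-f_i^{-j}$ and $V_j=\ell_j'(f_j^{+j})$. Uniformly in $w$,*
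$$\sum_{i,j}\{\Delta_{ij}+R(D^{(j)})_{ij}V_j\}^2=o(n),\qquad\sum_{i\ne j}\Delta_{ij}^4=o(n).$$

*Proof.* Fix $j$, and let $u(\cdot)$ be the score map with its $j$-th coordinate set to zero. Then
$$f^{-j}=-Ku(f^{-j}),\qquad f^{+j}=-K\{u(f^{+j})+e_jV_j\}.$$
The vector $x=R(D^{(j)})e_jV_j$ satisfies $x=K(e_jV_j-[D^{(j)}]x)$.

If $w_j=1$, then $f+x$ solves the equation for $f^{-j}$ up to a Taylor error $e$ in the score. If $w_j=0$, the same holds for $f-x$ and the equation for $f^{+j}$. In both cases, the $j$-th entry of the error is zero, and its $l$-th entry is at most $Lx_l^2$ in absolute value. By (A.1) and (A.2),
$$\|\Delta_{\cdot j}+x\|^2\le C\sum_{l\ne j}R(D)_{lj}^4 .$$
Summing over $j$ and using (A.3) proves the first claim. The second follows from the first and (A.3), because $|\Delta_{ij}|\le L^2$. ∎

## References

Alene, M., Van Lancker, K. and Vansteelandt, S. (2026). On the use of G-computation in small randomized controlled trials with many covariates. arXiv:2609.37630.

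Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference*.

Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. *Annals of Probability*.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*.

Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika*.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*.

Dudeja, R., Sen, S. and Lu, Y. M. (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Transactions on Information Theory*.

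El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*.

Freedman, D. A. (2008). Randomization does not justify logistic regression. *Statistical Science*.

Guo, K. and Basse, G. (2023). The generalized Oaxaca–Blinder estimator. *Journal of the American Statistical Association*.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2025). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. *Annals of Statistics*.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics*.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

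Malzahn, D. and Opper, M. (2003). An approximate analytical approach to resampling averages. *Journal of Machine Learning Research*.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* (1990).

Nourdin, I. and Nualart, D. (2010). Central limit theorems for multiple Skorokhod integrals. *Journal of Theoretical Probability*.

Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B*.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.

Takahashi, T. and Kabashima, Y. (2020). Semi-analytic approximate stability selection for correlated data in generalized linear models. *Journal of Statistical Mechanics*.

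Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *PNAS*.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review*.
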